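# One-Pass Resilient Aggregation with Nearly Dimension-Free Error in Nearly Linear Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

A server can average $n$ update vectors in $\mathbb R^d$ while storing a single running sum. Resilient aggregation rules with dimension-free error instead store all the updates or read them many times. This paper shows that neither is necessary, provided the server has private randomness. We give a rule that reads the updates once, in adversarial order, stores polylogarithmically many vectors, and tolerates any fixed Byzantine fraction below $1/2$. For any fixed $\alpha>0$, it satisfies the spectral criterion of $(f,\xi)$-robust averaging with $\xi=\widetilde O(n^\alpha)$, with high probability. On adaptively $\varepsilon$-corrupted samples with bounded covariance, it attains the optimal error $O(\sqrt\varepsilon)$ from $\widetilde O((d/\varepsilon)^{1/(1-\alpha)})$ samples. The previous one-pass estimator required i.i.d. corruptions and a sample size quadratic in $d$. We also prove that private randomness is essential. Against a constant Byzantine fraction, a deterministic one-pass rule with constant $\xi$ needs $\Omega(\min\{n,d\}\,d)$ bits of memory.

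## 1 Introduction

In Byzantine resilient distributed learning, a server combines the updates of $n$ workers, $f$ of whom may send anything. An aggregation rule is judged by how far the faulty workers can move its output, and by how much more it costs than averaging.

Yi et al. (2024) address both questions using 1-center and 1-mean clustering with outliers. Their rules are near-optimal when error is measured against the diameter of the honest updates, or against the trace of their covariance. Two issues remain.

The first is the strongest criterion they consider, $(f,\xi)$-robust averaging, which replaces the trace by the largest eigenvalue. This is the criterion that removes the dimension from the error. At a constant Byzantine fraction, their best coefficient is of order $\min\{n,d\}$.

The second is memory. Their rules store all $nd$ numbers, and the streaming alternative they mention stores $O(fd)$.

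This paper asks whether a spectral guarantee can be obtained at essentially the cost of a running sum.

**Related work.** The spectral criterion is due to Allouah et al. (2023). Filters from robust statistics achieve a constant coefficient in polynomial time (Diakonikolas et al. 2017; Steinhardt, Charikar, and Valiant 2018), for any fixed corrupted fraction below $1/2$ (Zhu, Jiao, and Steinhardt 2022). Dong, Hopkins, and Li (2019) obtain nearly linear time through matrix multiplicative weights. All of these methods revisit the data.

The closest work is that of Diakonikolas, Kane, Pensia, and Pittas (2022). Their one-pass estimator has $\widetilde O(d)$ memory and error $O(\sqrt\varepsilon)$. It assumes that the whole stream, corruptions included, is i.i.d., and its sample size is quadratic in $d$. Against adaptive corruptions they use polylogarithmically many passes. The i.i.d. assumption lets an estimator learn the attack from one part of the stream and remove it from the next. Byzantine workers need not behave so consistently. Kane et al. (2024) study a different online model, in which coordinates arrive over time.

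Adversarial order is already an obstacle for streaming PCA, where the guarantee of Price and Xun (2024) for Oja's algorithm needs a large spectral gap. We avoid gaps by making Oja's step size a complex variable. The complex-analytic argument is modeled on the multivariate Golden–Thompson inequality of Sutter, Berta, and Tomamichel (2017). We also use the sketch switching technique of Ben-Eliezer et al. (2020).

**Main contributions.**

1. We give a one-pass rule with $\widetilde O(d)$ memory and $\widetilde O(nd)$ time that achieves $\xi=\widetilde O(n^\alpha)$ on arbitrary inputs. It needs no estimate of the location or scale of the data.
2. We obtain, to our knowledge, the first one-pass estimator with nearly linear memory and optimal error under adaptive corruptions. The exponent of $d$ in its sample size is arbitrarily close to $1$.
3. We prove that deterministic rules can achieve neither guarantee, even with polylogarithmically many passes.

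**Outline.** Section 2 gives the model. Section 3 presents the rule and its guarantees. Section 4 gives the lower bounds, and Section 5 concludes. All proofs are in the appendix.

## 2 Byzantine Resilient Aggregation in a Stream

### Problem Setup

The server reads $X=(x_1,\dots,x_n)$, with $x_i\in\mathbb R^d$, one vector at a time, and then outputs $F(X)$. The adversary knows the rule and all honest updates, and chooses the faulty vectors and their positions. It does not see the coins used for the current aggregation. A server that draws fresh coins in each training round may therefore reveal everything from earlier rounds.

We fix $\nu\in(0,1/4]$ and assume $f\le(1/2-\nu)n$. For matrices, $\|\cdot\|$ is the operator norm. We write $\ell=\log_2(4nd/\delta)$, where $\delta$ is the failure probability.

### Resilience Criteria

For $S\subseteq[n]$, let $\bar x_S$ and $M_S$ be the mean and covariance matrix of $(x_i)_{i\in S}$.

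**Definition 1 ($(f,\xi)$-robust averaging).** The output $F(X)$ satisfies this criterion if, for every $S$ with $|S|=n-f$,
$$\|F(X)-\bar x_S\|^2\le\xi\,\lambda_{\max}(M_S).$$

**Definition 2 ($\varepsilon$-corrupted stream).** An adversary inspects $n$ i.i.d. samples and replaces at most $\varepsilon n$ of them by arbitrary vectors.

One deterministic condition covers both settings.

**Definition 3 (Regularity).** For $\Lambda\ge\sigma^2$, a set $S$ is $(\mu,\sigma,\Lambda)$-regular if every interval $I\subseteq[n]$ satisfies
$$\Big\|\sum_{i\in S\cap I}(x_i-\mu)(x_i-\mu)^\top\Big\|\le\sigma^2|I|+\Lambda.$$

In particular, $\|x_i-\mu\|^2\le2\Lambda$ for $i\in S$. Every set $S$ is $(\bar x_S,0,n\lambda_{\max}(M_S))$-regular, whatever the order of the stream.

## 3 A Framework for One-Pass Resilient Aggregation

The rule builds a low-dimensional subspace that nearly contains the honest mean, and then estimates the mean inside it. New directions for the subspace come from a filter that controls the spectral norm of the points it keeps.

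### Bounding a Spectral Norm in Time Order

A streaming algorithm cannot apply $\exp(\sum_tA_t)$ to a vector. It can apply a product of factors in the order in which they arrive. Given real symmetric matrices $0\preceq A_t\preceq I$, define
$$\Pi_0(\omega)=I,\qquad \Pi_t(\omega)=(I-A_t+\omega A_t)\Pi_{t-1}(\omega)=\sum_k\omega^kC_t^{(k)},\tag{1}$$
$$Y_t=\sum_k4^kC_t^{(k)}C_t^{(k)\top},\qquad \rho_t=Y_t/\operatorname{tr}Y_t.$$

**Lemma 1.** *For any such $A_1,\dots,A_q$,*
$$\Big\|\sum_{t=1}^qA_t\Big\|\le\log_2(2d)+5\sum_{t=1}^q\operatorname{tr}(A_t\rho_{t-1}).$$

Thus the ordered product has the same type of regret bound as matrix multiplicative weights.

### The Tree Filter

We would like to reject each vector $y$ whose score $y^\top\rho_{t-1}y$ is large. A random sketch can estimate these scores. However, decisions based on a sketch make the later matrices depend on it. We therefore use each sketch for only one block of the stream, and control that block recursively.

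Let $\chi=\lceil2\log_2(2d)\rceil$ and fix an integer $q\ge2\chi$. For a segment of length at most $b$, set $H=\lceil\log_qb\rceil$. The segment is the root of a tree. Each node of depth $h<H$ is split into $q$ consecutive children whose lengths differ by at most one. Such a node has length at most $2b/q^h$, and a leaf has length at most one. Given a scale $R>0$, put
$$\beta_h=\frac{bR^2}{\chi^h},\qquad \tau_h=\frac{R^2}{40}\Big(\frac q\chi\Big)^h.$$

> **Algorithm 1: TreeFilter$(R)$**
>
> 1. On entering an internal node, draw independent uniform sign matrices $G_1,\dots,G_q\in\{\pm1\}^{d\times w}$, where $w=O(\log(2ndq))$.
> 2. At a node of depth $h$, let $A_t=\beta_{h+1}^{-1}\sum yy^\top$, summed over the vectors kept in its $t$-th child, and define $C_t^{(k)}$ by (1). During child $t$, the *test matrix* of the node is the block row
> $$Z=\big[\,2^kC_{t-1}^{(k)}G_t\,\big]_{k=0}^q.$$
> 3. When a vector $y$ arrives:
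>    - If $\|y\|^2>\beta_H$, reject it with *witness* $y$.
>    - Otherwise, if some ancestor, of depth $h$, has $\|Z^\top y\|^2>\tau_h\|Z\|_F^2$, reject it with one such $Z$ as witness.
>    - Otherwise, keep it.

No $d\times d$ matrix is formed. During child $t$, each of the $H$ active nodes stores $U_{j,k}=C_{t-1}^{(k)}G_j$ for $j\ge t$. It accumulates $A_tU_{j,k}$ one kept vector at a time. When the child ends, it sets
$$U_{j,k}\leftarrow U_{j,k}-A_tU_{j,k}+A_tU_{j,k-1}.$$
This takes $O(Hq^2w)$ vectors in total.

**Lemma 2.** *For any fixed input segment, with probability at least $1/2$, the kept vectors satisfy $\|\sum yy^\top\|\le bR^2$.*

### The Aggregation Rule

Suppose the honest points have mean $e$, and we run the filter with $R$ well below $\|e\|$. By Lemma 2, the filter must reject many honest points. Their noise is too small to explain the rejections, so the witnesses must be correlated with $e$. The rule collects these witnesses. A segment controlled by the adversary does no harm, since enlarging a subspace never moves it away from the mean.

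Let $K=\lceil C\ell^2\rceil$ for a large absolute constant $C$. Put $b=\lceil n/K\rceil$, $J=\lceil\log_2n\rceil+7$, and $m=K((q+1)w+1)$.

> **Algorithm 2: StreamAgg**
>
> 1. Draw independent uniform indices $a_1,\dots,a_K\in[n]$. Independently, draw a sample of $N=\lceil C\nu^{-2}m\ln(4m/\delta)\rceil$ uniform indices with replacement. Store all these vectors as they pass.
> 2. Split the stream into $K$ segments of nearly equal length, and set $V=\{0\}$.
> 3. For each segment $k$, let $P$ be the projector onto $V^\perp$ at its start. Skip the segment unless $x_{a_k}$ has already arrived and $Px_{a_k}\ne0$. Otherwise:
>    - Draw $j\in[J]$ uniformly and set $R=2^{-j}\|Px_{a_k}\|$.
>    - Draw a uniform *probe* index $i^*$ in the segment.
>    - Run TreeFilter$(R)$ on the vectors $y_i=Px_i$.
>    - At the end, enlarge $V$ by $x_{i^*}$ and, if $y_{i^*}$ was rejected, by the columns of its witness.
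> 4. Project the $N$ sampled vectors onto $V$, and return the estimate of Lemma 4.

If $n<K$, steps 2 and 3 are replaced by taking $V$ to be the span of all inputs. In either case $\dim V\le m$.

**Lemma 3.** *Let $S$ be $(\mu,\sigma,\Lambda)$-regular with $|S|\ge n/2$, and put $\bar\sigma^2=\sigma^2+q\chi^H\Lambda/b$. With probability at least $1-\delta/2$, the final subspace satisfies $\operatorname{dist}(\mu,V)\le10^4\bar\sigma$.*

The last step uses a version of the standard offline filter. We include its proof for completeness.

**Lemma 4.** *Suppose at least $(1/2+\nu')N$ of the points $p_1,\dots,p_N$ together satisfy $\sum(p_i-\mu)(p_i-\mu)^\top\preceq N\lambda I$. Without knowing $\lambda$, one can find a point within $O(\nu'^{-3/2}\sqrt\lambda)$ of $\mu$, using at most $N$ eigenvector computations.*

### Analysis of the Algorithm

**Theorem 1.** *Let $\alpha\in(0,1)$ and $q=\lceil(2\chi)^{1/\alpha}\rceil$. StreamAgg makes one pass, stores $d\,\ell^{O(1/\alpha)}$ numbers, and takes $nd\,\ell^{O(1/\alpha)}$ time. There is a factor $\Gamma=n^\alpha\ell^{O(1/\alpha)}$ for which the following hold. Implicit constants depend only on $\nu$.*

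*(i) For every input sequence and every $f\le(1/2-\nu)n$, the output satisfies $(f,\Gamma)$-robust averaging with probability at least $1-\delta$.*

*(ii) Let $1/n\le\varepsilon\le1/2-\nu$. Consider an $\varepsilon$-corrupted stream from a distribution with mean $\mu$ and covariance $\Sigma$. Apply StreamAgg, with $\delta=0.01$, to the averages of consecutive groups of $\max\{1,\lfloor1/(4\varepsilon)\rfloor\}$ points. With probability at least $0.9$,*
$$\|F(X)-\mu\|^2=O\Big(\varepsilon\|\Sigma\|+\Gamma\,\frac{\operatorname{tr}\Sigma}{n}\Big).$$

**Remark 1.** Taking $\alpha=\sqrt{\log\ell/\log n}$ makes both $\Gamma$ and the number of stored vectors $\exp(O(\sqrt{\log n\log\ell}))$. This is $n^{o(1)}$ whenever $\log(d/\delta)=n^{o(1)}$. For comparison, the clustering rules of Yi et al. store $n$ vectors and guarantee $\xi=O(\min\{n,d\})$ when $f=\Theta(n)$.

**Remark 2.** With unlimited memory, the minimax squared error in (ii) is of order $\varepsilon\|\Sigma\|+\operatorname{tr}\Sigma/n$. Our corruption term is therefore optimal up to a constant. For $\Sigma\preceq I$ and fixed $\alpha$, the error is $O(\sqrt\varepsilon)$ once $n\ge(d/\varepsilon)^{1/(1-\alpha)}\operatorname{polylog}(d/\varepsilon)$.

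**Remark 3.** We count real numbers and arithmetic operations, but the pass does not need unbounded precision. Suppose the inputs have $O(\ell)$-bit entries. Rescale each test matrix and round it, with relative Frobenius error $10^{-4}$, before adding it to $V$. The progress bound (3) in Appendix B remains valid. The whole pass can then be carried out exactly with rationals of $\ell^{O(1/\alpha)}$ bits.

## 4 The Need for Private Randomness

Consider a deterministic algorithm that makes $p$ passes and retains $W$ bits between consecutive inputs. Its transitions may be arbitrary measurable functions, and may depend on time.

**Theorem 2.** *For every $\varepsilon\in(0,1/2)$ there are constants $c,C>0$ such that the following hold for every such algorithm. Write $r=\min\{n,d\}$ and $\lambda_0=10^3d/r$.*

*(i) Suppose $d\le pW\le c\,rd$ and $f=\lfloor\varepsilon n\rfloor$. There are an input $X$ and a set $S$ of size $n-f$, with $\lambda_{\max}(M_S)\le\lambda_0$ and $\|\bar x_S\|^2\le Cd$, such that*
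$$\|F(X)-\bar x_S\|^2\ge c\,\lambda_0\sqrt{\frac{rd}{pW}}.$$

*(ii) Suppose $pW\le d^2$ and $n\ge Cd$. There are a mean $\mu$ with $\|\mu\|^2\le Cd$ and an $\varepsilon$-corrupted stream from $\mathcal N(\mu,I)$ such that, with probability at least $0.9$,*
$$\|F(X)-\mu\|^2\ge c\Big(\frac{d^2}{pW}\Big)^{1/4}.$$

When $d\ge n$, part (i) says that a deterministic one-pass rule with constant $\xi$ needs $\Omega(nd)$ bits. Up to word length, this is the cost of storing every update. With $dn^{o(1)}$ bits it must have $\xi\ge n^{1/2-o(1)}$, whereas Theorem 1 gives $n^{o(1)}$. Part (ii) shows that additional samples do not help. The proof also applies to randomized algorithms whose coins the adversary knows in advance.

The attack first draws the algorithm's memory states from a run on pure noise. It then finds an input with a shifted honest mean that produces the same states.

## 5 Conclusion and Future Work

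With private randomness, nearly dimension-free resilient aggregation needs only one pass and nearly linear memory. Without private randomness, this is impossible.

Two gaps remain. The factor $\Gamma$ can be made subpolynomial, but we do not know whether it can be polylogarithmic at polylogarithmic memory overhead. Also, the worst-case bound in Theorem 1(i) does not shrink with $f/n$, although the statistical bound does. Our constants are large, and we have not evaluated the rule experimentally.

## Organization of the Appendix

Appendix A proves Lemmas 1 and 2. Appendix B proves Lemma 3. Appendix C proves Lemma 4 and Theorem 1. Appendix D proves Theorem 2.

## A Proof of the Filter Guarantee

*Proof of Lemma 1.* Write $\Phi_t=\operatorname{tr}Y_t$. By Parseval's identity, $Y_t$ is the average of $\Pi_t(\omega)\Pi_t(\omega)^*$ over the circle $|\omega|=2$. On that circle,
$$|1-a+\omega a|^2\le(1+a)^2\le1+3a\qquad\text{for }a\in[0,1].$$
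Hence $\Phi_t\le\Phi_{t-1}+3\operatorname{tr}(A_tY_{t-1})$. Since $\Phi_0=d$,
$$\Phi_q\le d\exp\Big(3\sum_t\operatorname{tr}(A_t\rho_{t-1})\Big).\tag{2}$$

Let $v$ be a unit top eigenvector of $\sum_tA_t$, with eigenvalue $\lambda$. Set $\varphi(\omega)=v^\top\Pi_q(\omega)v$. Every factor in (1) equals $I$ at $\omega=1$, so $\varphi(1)=1$ and $\varphi'(1)=\lambda$. For $|\omega|\le1$, every factor is a normal matrix with eigenvalues in the unit disc, so $|\varphi(\omega)|\le1$.

By Hadamard's three-circles theorem,
$$\psi(x)=\ln\max_{|\omega|=e^x}|\varphi(\omega)|$$
is convex. We have $\psi(0)=0$, and $\psi(x)\ge\ln\varphi(e^x)=\lambda x+O(x^2)$ as $x\downarrow0$. Convexity gives $\psi(x)\ge\lambda x$ for all $x\ge0$. Taking $e^x=\sqrt2$ and applying Cauchy–Schwarz,
$$2^{\lambda/2}\le\sum_k2^{k/2}\|C_q^{(k)}\|_F\le\sqrt{2\Phi_q}.$$
Together with (2) and $3/\ln2<5$, this proves the lemma. ∎

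*Proof of Lemma 2.* For a fixed vector $u$ and a uniform sign matrix $G\in\{\pm1\}^{d\times w}$, we have $\|G^\top u\|^2\in[\frac23,\frac43]\,w\|u\|^2$ except with probability $2e^{-w/50}$ (Achlioptas 2003).

Fix a node and its child $t$. The matrix $G_t$ affects no decision before that child begins. It is therefore independent of the matrices $C_{t-1}^{(k)}$. Apply the preceding bound to the rows of these matrices, and to the vectors $C_{t-1}^{(k)\top}y$ for all $y$ in the child. The whole tree involves $\operatorname{poly}(n,d,q)$ such vectors. By a union bound, with probability at least $1/2$, every test satisfies
$$y^\top\rho_{t-1}y\le2\|Z^\top y\|^2/\|Z\|_F^2.$$
Here $Z\neq0$, because $\sum_kC^{(k)}_{t-1}=I$.

On this event, we show by induction from the leaves that the vectors kept in a node of depth $h$ satisfy $\|\sum yy^\top\|\le\beta_h$. At a leaf this is the norm test. At an internal node, the induction hypothesis gives $A_t\preceq I$. The node keeps at most $2b/q^h$ vectors, each with score at most $2\tau_h$. Lemma 1 yields
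$$\Big\|\sum yy^\top\Big\|\le\beta_{h+1}\log_2(2d)+5\cdot\frac{2b}{q^h}\cdot2\tau_h\le\frac{\beta_h}2+\frac{\beta_h}2.$$
At the root, $\beta_0=bR^2$. ∎

## B Proof of the Subspace Guarantee

*Proof of Lemma 3.* If $n<K$, then $b=1$ and $V$ contains a point of $S$, so $\operatorname{dist}(\mu,V)^2\le2\Lambda\le\bar\sigma^2$. Assume $n\ge K$, so that $b\le2n/K$. We use the inequalities
$$\sigma^2b+\Lambda\le b\bar\sigma^2,\qquad\sigma^2n+\Lambda\le n\bar\sigma^2,\qquad2\Lambda\le n\bar\sigma^2.$$

**Useful segments.** Let $S_0$ consist of the first $\lceil n/4\rceil$ indices of $S$. Call a segment *useful* if it lies after $S_0$ and contains at least $b/16$ indices of $S$. The segments after $S_0$ contain at least $n/4-b$ indices of $S$. Those that are not useful contain at most $Kb/16\le n/8$. Hence at least $K/16-1$ segments are useful.

Fix a useful segment $I$, say the $k$-th, and condition on the coins used for earlier segments. Write
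$$e=P\mu,\qquad z_i=P(x_i-\mu),\qquad y_i=e+z_i.$$
Then $\|e\|=\operatorname{dist}(\mu,V)$, and the vectors $(z_i)_{i\in S}$ obey the bound in Definition 3.

Suppose $\|e\|>10^4\bar\sigma$. We claim that, with probability at least $1/(320J)$, the next subspace $V'$ satisfies
$$\operatorname{dist}(\mu,V')^2\le\min\{2\Lambda,\ (1-10^{-6})\|e\|^2\}.\tag{3}$$

**The scale.** By regularity, at most $4n\bar\sigma^2/\|e\|^2$ indices of $S$ have $|\langle z_i,e\rangle|>\|e\|^2/2$. With probability at least $1/5$, the index $a_k$ lies in $S_0$ and is not one of these. In that case
$$\|e\|/2\le\|y_{a_k}\|\le\|e\|+\sqrt{2\Lambda}\le2\sqrt n\,\|e\|.$$
Some $j\in[J]$ then gives $R\in[\|e\|/64,\|e\|/32]$. Thus, with probability at least $1/(10J)$, the scale lies in this range and the conclusion of Lemma 2 holds. Assume both.

**Typical points.** Call $i\in S\cap I$ *typical* if:

- (a) $\|Z^\top z_i\|^2\le\tau_h\|Z\|_F^2/4$ for the test matrix of every ancestor;
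- (b) $\|z_i\|^2\le\beta_H/9$;
- (c) $|\langle z_i,e\rangle|\le\|e\|^2/2$.

A test matrix is constant during a child, and $ZZ^\top/\|Z\|_F^2$ is positive semidefinite with trace one. Applying regularity to the $q^{h+1}$ children of the nodes of depth $h$ gives
$$\sum_{i\in S\cap I}\|Z^\top z_i\|^2/\|Z\|_F^2\le\sigma^2b+q^{h+1}\Lambda.$$
By Markov's inequality, the number of violations of (a) is at most
$$\frac{160}{R^2}\sum_{h<H}\Big(\sigma^2b(\chi/q)^h+q\chi^h\Lambda\Big)\le\frac{320\,b\bar\sigma^2}{R^2}.$$
Condition (b) has at most $18b\Lambda/\beta_H\le5b\bar\sigma^2/R^2$ violations. Condition (c) has at most $4b\bar\sigma^2/\|e\|^2\le b\bar\sigma^2/R^2$. The total is at most $326\cdot64^2\cdot10^{-8}b<b/64$.

Each typical point has $\langle y_i,e/\|e\|\rangle\ge\|e\|/2$. By Lemma 2, at most $4bR^2/\|e\|^2\le b/256$ of them are kept. So at least
$$b/16-b/64-b/256\ge b/32$$
typical points are rejected. The probe is independent of the run of the filter. It is therefore one of these points with probability at least $1/32$.

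**Progress.** Suppose the probe $i$ is typical and rejected. Since $x_i\in V'$, we have $\operatorname{dist}(\mu,V')^2\le\|z_i\|^2\le2\Lambda$.

If it failed the norm test, then $\|e+z_i\|>3\|z_i\|$ by (b). Hence $\|z_i\|<\|e\|/2$, and (3) follows.

Otherwise its witness is a test matrix $Z$. By (a) and the triangle inequality,
$$\frac{\|Z^\top e\|}{\|Z\|_F}\ge\frac{\sqrt{\tau_h}}2\ge\frac{R}{\sqrt{160}}\ge1.2\cdot10^{-3}\|e\|.$$
The left side is at most the length of the projection of $e$ onto the column space of $Z$. That space and the vector $\mu-e$ both lie in $V'$, so (3) follows again. This proves the claim.

**Conclusion.** Call a useful segment successful if (3) holds, or if $\|e\|\le10^4\bar\sigma$ already. Each succeeds with conditional probability at least $1/(320J)$. By a Chernoff bound and the choice of $K$, there are at least $2+10^6\ln n$ successes with probability at least $1-\delta/2$.

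The distance from $\mu$ to $V$ never increases. One application of (3) brings its square to at most $2\Lambda\le n\bar\sigma^2$. A further $\lceil10^6\ln n\rceil$ applications would bring it to at most $\bar\sigma^2$. So the final distance is at most $10^4\bar\sigma$. ∎

## C Proof of the Robust Properties of StreamAgg

*Proof of Lemma 4.* Start with weights $u_i=1$. Let $\mu_u$ be the weighted mean, and let $(\lambda_u,v)$ be a top eigenpair of the weighted covariance. Stop if $\lambda_u=0$. Otherwise set $s_i=\langle v,p_i-\mu_u\rangle^2$ and update
$$u_i\leftarrow u_i\Big(1-s_i\big/\max_{j:u_j>0}s_j\Big),$$
unless this would reduce the total weight below $2\nu'N$, in which case stop. Return $\mu_u$. Each update zeroes a weight, so there are at most $N$ iterations.

Let $S$ index the points in the hypothesis, and let $U=u([N])$. Consider the invariant
$$u(S)-u(S^c)\ge2\nu'N.$$
It holds initially. It implies $U\ge u(S)\ge2\nu'N$ and $\pi:=u(S)/U\ge1/2+\nu'$.

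Let $a$ be the weighted mean on $S$. The variance between $S$ and $S^c$ is at most the total variance in every direction, so $\pi\|a-\mu_u\|^2\le(1-\pi)\lambda_u$. Consequently
$$\sum_{i\in S}u_is_i\le N\lambda+U(1-\pi)\lambda_u\le U\Big(\frac{\lambda}{2\nu'}+\big(\tfrac12-\nu'\big)\lambda_u\Big).$$
While $\lambda_u>\lambda/(2\nu'^2)$, this is less than half of $\sum_iu_is_i=U\lambda_u$. The update then preserves the invariant, and so it is carried out.

The procedure therefore reaches weights $u$ that satisfy the invariant and $\lambda_u\le\lambda/(2\nu'^2)$. At that time,
$$\|a-\mu\|^2\le\lambda/(2\nu'),\qquad\|a-\mu_u\|^2\le\lambda_u.$$
The final weights $u'\le u$ have total at least $2\nu'N$. Cauchy–Schwarz gives $\|\mu_{u'}-\mu_u\|^2\le\lambda_u/(2\nu')$. The triangle inequality completes the proof. ∎

We use the following form of the matrix Chernoff bound (Tropp 2012). If $E_i$ are independent positive semidefinite $D\times D$ matrices with $\|E_i\|\le L$ and $\|\sum\mathbb EE_i\|\le a$, then
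$$\Pr\Big[\big\|\textstyle\sum E_i\big\|>2a+Lt\Big]\le De^{-t}.\tag{4}$$

*Proof of Theorem 1.* The quantities $q,H,w,K,m,N$ are all $\ell^{O(1/\alpha)}$. Each segment has $O(b)$ internal nodes. Each node and each input costs $d\,\ell^{O(1/\alpha)}$ operations, and the last step works in dimension at most $m$. This gives the resource bounds.

We first show that if $S$ is $(\mu,\sigma,\Lambda)$-regular and $|S|\ge(1/2+\nu/2)n$, then with probability at least $1-\delta$,
$$\|F(X)-\mu\|^2=O(\bar\sigma^2)=O\big(\sigma^2+Kq\chi\,n^\alpha\Lambda/n\big).\tag{5}$$
The second equality uses $\chi^H\le\chi\cdot\chi^{\log_qn}\le\chi n^\alpha$.

Condition on $V$, which is independent of the sample of size $N$. Let $Q$ project onto $V$, and put $\lambda=\sigma^2+\Lambda/n\le\bar\sigma^2$. Regularity gives $\sum_{i\in S}\|Q(x_i-\mu)\|^2\le nm\lambda$. Hence
$$S'=\{i\in S:\|Q(x_i-\mu)\|^2\le4m\lambda/\nu\}$$
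has at least $(1/2+\nu/4)n$ elements.

By Hoeffding's inequality and (4), both of the following hold with probability at least $1-\delta/2$:

- At least $(1/2+\nu/8)N$ sampled indices lie in $S'$.
- The sum of $Q(x_i-\mu)(x_i-\mu)^\top Q$ over these indices has norm at most $3N\lambda$.

Lemma 4 with $\nu'=\nu/8$ then returns a point within $O(\sqrt\lambda)$ of $Q\mu$. Together with Lemma 3, this proves (5).

**Part (i).** Let $S^*$ minimize $\lambda_{\max}(M_S)$ over sets of size $n-f$. Apply (5) to $S^*$ with $\sigma=0$ and $\Lambda=n\lambda_{\max}(M_{S^*})$.

Any other set $S$ of size $n-f$ shares at least $2\nu n$ indices with $S^*$. Comparing both means with the mean on the intersection gives
$$\|\bar x_S-\bar x_{S^*}\|\le2\sqrt{\lambda_{\max}(M_S)/(2\nu)}.$$
The bound therefore holds for all $S$ simultaneously.

**Part (ii).** Let $g$ be the group size and $n'=\lfloor n/g\rfloor$ the number of groups. Then $1/g\le8\varepsilon$ and $gn'\ge n/2$. The fraction of corrupted groups is at most $\max\{\varepsilon,1/4\}\le1/2-\nu$.

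Before corruption, the group averages are independent, with mean $\mu$ and covariance $\Sigma/g$. Put $L=200\operatorname{tr}\Sigma/(\nu g)$. By Markov's inequality, with probability at least $0.99$, at most $\nu n'/2$ of them have squared distance more than $L$ from $\mu$.

Apply (4) to the centered outer products, set to zero above this level, and take a union bound over intervals. With probability at least $0.99$, the remaining averages are regular with
$$\sigma^2=2\|\Sigma\|/g,\qquad\Lambda=L\ln(100dn^2).$$
Removing the corrupted groups from this set preserves regularity, and leaves at least $(1/2+\nu/2)n'$ indices. The stream is independent of the server's coins, so (5) applies conditionally on it. Since $\sigma^2\le16\varepsilon\|\Sigma\|$ and $\Lambda/n'=O(\ell\operatorname{tr}\Sigma/n)$, the claim follows. ∎

## D Proof of the Memory Lower Bounds

Let $\gamma=\mathcal N(0,I_d)$. We use three published inequalities.

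- **Reverse hypercontractivity** (Borell 1982). For bounded $g\ge0$,
$$\mathbb E_{v\sim\gamma}\ln\int g\,d\mathcal N(v/\sqrt2,I/2)\ge2\ln\int\sqrt g\,d\gamma.$$
- **Gaussian transportation** (Talagrand 1996). A vector $Y$ with law $Q$ can be coupled with $G\sim\gamma$ so that $\mathbb E\|Y-G\|^2\le2\,\mathrm{KL}(Q\|\gamma)$.
- **Hamming transportation** (Marton 1986). Any law $Q$ can be coupled with a product law $P$ on $n$ factors so that the expected number of differing factors is at most $\sqrt{n\,\mathrm{KL}(Q\|P)/2}$.

**Lemma 5.** *Let $g$ be a bounded probability density with respect to $\gamma$, and let $D=\mathrm{KL}(g\gamma\|\gamma)$. For $v\sim\gamma$ and $0<\theta\le1/\sqrt2$,*
$$\mathbb E_v\ln\int g\,d\mathcal N(v/\sqrt2,I/2)\ge-D,\qquad\mathbb E_v\ln\int g\,d\mathcal N(\theta v,I)\ge-D-\theta^4d.$$

*Proof.* The first bound follows from reverse hypercontractivity, since Jensen's inequality gives $2\ln\mathbb E_{g\gamma}[g^{-1/2}]\ge-D$.

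For the second, couple $Y\sim g\gamma$ with $G$ by Gaussian transportation. Set $v=\theta G+\sqrt{1-\theta^2}\,G'$, with $G'\sim\gamma$ independent of $(Y,G)$. We have
$$\int g\,d\mathcal N(\theta v,I)=\int e^{\theta\langle v,y\rangle-\theta^2\|v\|^2/2}\,g(y)\,d\gamma(y).$$
Apply the Gibbs variational principle with the conditional law of $Y$ given $v$. The expected logarithm is at least
$$\theta\,\mathbb E\langle v,Y\rangle-\theta^2d/2-I(Y;v),$$
where $I(Y;v)$ is the mutual information. By Cauchy–Schwarz and data processing,
$$\mathbb E\langle v,Y\rangle\ge\theta\big(d-\sqrt{2dD}\big),\qquad I(Y;v)\le-\tfrac d2\ln(1-\theta^2)\le\tfrac d2(\theta^2+\theta^4).$$
The resulting bound is $-\theta^2\sqrt{2dD}-\theta^4d/2\ge-D-\theta^4d$. ∎

*Proof of Theorem 2.* Fix a prime $k\ge4/\varepsilon$. We will choose $B=k^j\le\varepsilon n/4$ with $j\ge1$. Split the stream into $T=\lfloor n/B\rfloor$ blocks $X_t\in\mathbb R^{B\times d}$, and set the leftover vectors to zero.

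**Transcripts.** Let $\mathcal T$ list the memory states at all block boundaries in all passes. It determines the output and takes at most $2^{2pWT}$ values. The inputs with a given transcript form a product set over the blocks.

Let $P_0$ be the law under which all block entries are independent standard Gaussians. Under $P_0$, the blocks remain independent given $\mathcal T$. The expected relative entropies of their conditional laws, with respect to the standard Gaussian, sum to the entropy of $\mathcal T$. This is at most $2pWT$.

**Directions that the transcript barely affects.** Index the rows of a block by $\mathbb F_k^j$. For each nonzero $a\in\mathbb F_k^j$, taken up to scaling, define
$$u^{a}_i=\frac{1-k\,\mathbf 1[a\cdot i=0]}{\sqrt{(k-1)B}}.$$
Non-proportional linear forms are pairwise independent, so these vectors are orthonormal. There are at least $B/k$ of them.

The vectors $X_t^\top u^a$ are independent with law $\gamma$ under $P_0$. Relative entropy with respect to a product measure is superadditive. We can therefore fix one of these vectors $u_t$ for each block so that
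$$\sum_t\mathbb E_{\mathcal T}\,\mathrm{KL}(g_{t,\mathcal T}\,\gamma\,\|\,\gamma)\le\frac kB\cdot2pWT\le\frac{2kpWn}{B^2}=:\Delta.\tag{6}$$
Here $g_{t,\mathcal T}$ is the conditional density of $X_t^\top u_t$ given $\mathcal T$, with respect to $\gamma$. It is bounded for every transcript of positive probability.

**Planting a mean.** For $v\in\mathbb R^d$, obtain $P_v$ from $P_0$ by changing the law of each $X_t^\top u_t$ to $\mathcal N(\theta v,s^2I)$, leaving the orthogonal components unchanged. In part (i) we take $\theta=s=1/\sqrt2$. In part (ii) we take $s=1$.

Call a row of block $t$ *honest* if its entry in $u_t$ is positive. All but at most $n/k+B\le\varepsilon n/2$ positions of the stream are honest. Under $P_v$, every honest row has mean
$$\mu_v=\theta v/\sqrt{(k-1)B}.$$

Define $Q_v$ by drawing $\mathcal T$ under $P_0$, and then drawing the input from $P_v$ conditioned on $\mathcal T$. This is well defined because $P_v$ and $P_0$ have the same null sets. The product structure gives
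$$\frac{P_v(\mathcal T)}{P_0(\mathcal T)}=\prod_t\int g_{t,\mathcal T}\,d\mathcal N(\theta v,s^2I).$$
Moreover, $\mathrm{KL}(Q_v\|P_v)=\mathbb E_{P_0}\ln[P_0(\mathcal T)/P_v(\mathcal T)]$. For $v\sim\gamma$, Lemma 5 and (6) give
$$\mathbb E_v\mathrm{KL}(Q_v\|P_v)\le\begin{cases}\Delta&\text{in part (i)},\\ \Delta+\theta^4dn/B&\text{in part (ii)}.\end{cases}\tag{7}$$

When $v\sim\gamma$ and $X\sim Q_v$, the output is independent of $v$. For a small absolute constant $c_0$, every ball of radius $\sqrt{c_0d}$ has $\gamma$-measure at most $0.01$. So, with probability at least $0.98$,
$$\|F(X)-\mu_v\|^2\ge\frac{c_0\theta^2d}{kB}\qquad\text{and}\qquad\|\mu_v\|^2\le100d.\tag{8}$$

**Part (i).** Let $B$ be the least power of $k$ with $B^2\ge2kpWr/d$. If $c$ is small enough, then $B\le\varepsilon n/4$. Also $\Delta\le nd/r=\max\{n,d\}$.

Under $P_v$, the matrix of honest rows centered at $\mu_v$ is a contraction applied to a standard Gaussian matrix. Its norm exceeds $\sqrt n+\sqrt d+t$ with probability at most $e^{-t^2/2}$. For any event $E$,
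$$Q_v(E)\le\frac{\mathrm{KL}(Q_v\|P_v)+1}{\ln(1/P_v(E))}.$$
Take $t=20\sqrt{\max\{n,d\}}$ and average over $v$. Under $Q_v$, the squared norm is at most $484\max\{n,d\}$ with probability at least $0.99$.

Fix an outcome satisfying this bound and (8). Let $S$ be any $n-f$ honest rows. Then $\lambda_{\max}(M_S)$ and $\|\bar x_S-\mu_v\|^2$ are both at most $\lambda_0$. The lower bound in (8) is $\Omega_\varepsilon(\lambda_0\sqrt{rd/(pW)})$. For small $c$ it exceeds $4\lambda_0$, and the triangle inequality proves (i).

**Part (ii).** Put $\eta=(\varepsilon/200)^2$. Let $B$ be the least power of $k$ with $B^2\ge2kpW/\eta$, and set $\theta^4=\min\{1/4,\eta B/d\}$. Then $B=O_\varepsilon(d)$, so $B\le\varepsilon n/4$ for large $C$. The right side of (7) is at most $2\eta n$.

Under $P_v$ the rows are independent, and the honest rows have law $\mathcal N(\mu_v,I)$. Given $n$ clean samples from this law, the adversary proceeds as follows.

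1. It replaces the at most $\varepsilon n/2$ non-honest positions to obtain an input with law $P_v$.
2. It applies the Hamming coupling to obtain an input with law $Q_v$.
3. If more than $\varepsilon n$ positions would change in total, it leaves the stream untouched.

By Jensen's inequality, step 2 changes at most $\sqrt\eta\,n=\varepsilon n/200$ rows in expectation over $v$ and the samples. Step 3 therefore intervenes with probability at most $0.01$. So (8) holds for this corrupted stream with probability at least $0.97$, and hence with at least that probability for some fixed $v$. Finally,
$$\theta^2d/B=\Omega_\varepsilon\big(\sqrt{d/B}\big)=\Omega_\varepsilon\big((d^2/(pW))^{1/4}\big).\qquad∎$$
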